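# Exact error laws and optimal feedback for balanced predictive coding with noise, chaos and delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong negative feedback lets a recurrent network encode a stimulus more accurately than averaging alone would allow, but synaptic delays limit how strong the feedback can be. For $N$ neurons and a short delay $d$, the mean-field theory of Kadmon, Timcheck and Ganguli predicts an optimal readout standard deviation of order $\sqrt{d/N}$ under noise and $d/\sqrt N$ under chaos. We prove a finite-$N$ law for the readout variance with noise, weight disorder and delay present together. It holds from loose balance to beyond tight balance, and it corrects the predicted prefactor and optimal balance. We then optimize the feedback itself. Under noise, we find the exact leading-order variance floor over all delayed feedback, and a predictor that comes arbitrarily close to it. The original network exceeds this floor by a factor of $1.53$. Under chaos, the predicted exponent can be improved without bound. For every $k$, a linear filter with the same delay gives a standard deviation of at most $d^k/\sqrt N$ and a bias of at most $d^k$, up to logarithmic factors.

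## 1 Introduction

A neural circuit that corrects its own errors must act on evidence that is both noisy and out of date. How much accuracy can it retain? Pooling $N$ weakly correlated neurons reduces errors as $1/\sqrt N$. Boerlin, Machens and Denève [1] showed that a spiking network can do better by feeding back its coding error with a large gain, so that feedforward and recurrent currents nearly cancel. A related cancellation underlies the classical balanced state [2], in which, as in random rate networks [3], the circuit generates its own irregular activity.

Kadmon, Timcheck and Ganguli [4] combined these ingredients in a rate network with separate parameters for balance $b$, noise, disorder and delay $d$. They predicted a decoder variance of order $1/(bN)$ under noise and $1/(b^2N)$ under chaos, with the delay capping $b$ at order $1/d$. This picture was later extended to spiking networks [5] and is reviewed in [6]. Its formulas rest on three approximations. The readout fluctuates only along the coding direction, chaos is replaced by colored noise, and the delay contributes one added resonance. Rigorous work on strongly coupled systems [7–9] identifies the limiting motion on a balanced manifold. To our knowledge it does not treat delays or determine the remaining decoder variance.

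Control theory offers a second perspective. In a linear plant, noise that enters during the delay cannot be removed [10], a predictor removes the rest [11, 12], and integral action rejects slow disturbances [13]. The variance of the scalar delayed Langevin equation is known exactly [14], as is its best gain [15]. A recurrent network, however, has a fluctuating gain, and its disturbance comes from $N$ chaotic units that the feedback itself perturbs. Yadav, Shaidurov and Kadmon [16] recently argued that mean-field chaos can be predicted from its own past, which suggests that it may be easier to cancel than noise.

These two lines of work leave several questions open. What is the true variance of the nonlinear network? Can a different feedback with the same delay do better? Which of the predicted exponents are limits on delayed feedback in general?

We answer these questions without mean-field approximations. Theorem 1 gives the variance for a general linear feedback filter and any disorder of bounded operator norm. Theorem 2 finds the optimum over all feedback under noise. Theorem 3 replaces the chaos exponent $1$ by any integer $k$. The filters are classical, and our contribution is to prove what they achieve in the nonlinear disordered network. Complete proofs are in the Supplementary Material (SM).

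## 2 Linear readouts of nonlinear networks with filtered feedback

We measure time in membrane time constants. For vectors in $\mathbb R^N$, write $\langle u,v\rangle=N^{-1}\sum_i u_iv_i$ and $|v|=\langle v,v\rangle^{1/2}$. Products and nonlinearities act coordinatewise. We write $\|A\|$ for the operator norm, $\|\cdot\|_\infty$ for the supremum norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

The potentials $h$, readout $\hat x$ and coding error $\varepsilon$ obey

$$
\mathrm dh=\big[-h+A\phi(h(t-d))+wU(t)\big]\mathrm dt+\sigma\,\mathrm dB,\qquad \hat x=\langle w,\phi(h)\rangle,\qquad \varepsilon=\hat x-x. \tag{1}
$$

Here $A$ is the weight disorder, $x(t)$ is a deterministic stimulus, and $B$ is a standard Brownian motion in $\mathbb R^N$. The feedback current is a filtered copy of the error,

$$
U(t)=-b\int_{[0,\infty)}\varepsilon(t-s/b)\,\mu(\mathrm ds), \tag{2}
$$

where $\mu$ is a locally finite signed measure. The network of [4], with its constant stimulus, is the case in which $\mu$ is a unit mass at $bd$ and $A=g\mathcal J$, with independent $\mathcal J_{ij}\sim\mathcal N(0,1/N)$.

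Fix $L\ge1$, $0<\delta<1$ and a horizon $T\ge1$. We assume the following throughout.

- The nonlinearity is smooth with $\phi'>0$, and $\phi$ and each of its derivatives are bounded. An example is $\tanh$.
- We have $|w|=1$, and $\|w\|_\infty,\|A\|,\sigma,|\dot x|\le L$.
- The stimulus is constant for $t\le0$ and stays in $[x_-+2\delta,\,x_+-2\delta]$, where $x_\pm=\lim_{u\to\pm\infty}\langle w,\phi(uw)\rangle$ are the ends of the dynamic range.
- For $t\le0$, $h(t)=\sigma_0Z+u_0w$. Here $Z$ is a standard Gaussian vector independent of $B$, $0\le\sigma_0\le L$, and $u_0$ is chosen to make $\varepsilon=0$.

The matrix $A$ is fixed unless we say otherwise. A realization of $g\mathcal J$ has norm at most $3g$ with probability exponentially close to one, so the chaotic phase is included.

Two population averages will matter, the mean gain and the mean squared gain:

$$
a(h)=\langle w^2,\phi'(h)\rangle,\qquad q(h)=\langle w^2,\phi'(h)^2\rangle .
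$$

We evaluate them in the *perfectly balanced network* $h^*=z^*+u^*w$. It has the same initial state as (1), and

$$
\mathrm dz^*=[-z^*+A\phi(h^*(t-d))]\,\mathrm dt+\sigma\,\mathrm dB,
$$

with $u^*(t)$ chosen to make the readout exactly $x(t)$. Set $a_*(t)=\mathbb E\,a(h^*(t))$ and $q_*(t)=\mathbb E\,q(h^*(t))$. These numbers do not depend on $b$ or $\mu$. They are constant in time when $A=0$, $x$ is constant and $\sigma_0^2=\sigma^2/2$.

## 3 An exact law for the variance under noise, disorder and delay

We work directly with the error, whose dynamics need no linearization. Itô's formula gives

$$
\mathrm d\varepsilon=\big[F+a(h)U\big]\mathrm dt+\mathrm dM,\qquad \mathrm dM=\sigma\langle w\phi'(h),\mathrm dB\rangle, \tag{3}
$$

$$
F=\big\langle w\phi'(h),-h+A\phi(h(t-d))\big\rangle+\tfrac{\sigma^2}{2}\langle w,\phi''(h)\rangle-\dot x .
$$

The martingale $M$ has quadratic variation $\mathrm d[M]=\sigma^2q(h)\,\mathrm dt/N$. Thus $a$ sets the restoring force and $q$ sets the noise.

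For a frozen gain $\alpha$, the impulse response $R_\alpha$ of the loop solves

$$
R_\alpha'=-\alpha Q_\alpha,\qquad Q_\alpha=\mu*R_\alpha,\qquad R_\alpha(0)=1,\qquad R_\alpha(s)=0\ \text{ for } s<0 .
$$

We call $\mu$ *stable* on a compact interval $I\subset(0,\infty)$ if $|R_\alpha(s)|+|Q_\alpha(s)|\le Ke^{-\gamma s}$ for some $K,\gamma>0$, all $\alpha\in I$ and all $s\ge0$. Put $V(\alpha)=\int_0^\infty R_\alpha^2$. Below, $C$ and $c$ are positive constants depending only on $\phi,L,\delta,T,K,\gamma$ and $\min I$.

**Theorem 1.** *Suppose $\mu$ is stable on $I$ and $a_*(t)\in I$ on $[0,T]$. For all $N\ge C$, $C\le b\le e^{cN}$, $d\ge0$ and $1\le t\le T$,*

$$
\|\varepsilon(t)\|_2\le C\Big(\frac1b+\frac{\sigma}{\sqrt{Nb}}\Big), \tag{4}
$$

$$
\left|\sqrt{\operatorname{Var}\hat x(t)}-\sigma\sqrt{\frac{q_*(t)\,V(a_*(t))}{Nb}}\right|\le C\Big(\frac{1}{b\sqrt N}+\frac{\sigma}{N\sqrt b}\Big). \tag{5}
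$$

*There is also $L_0=L_0(\phi,L,\delta)>0$ such that, for $\|A\|\le L_0$, the constants do not depend on $T$ and any $T\le e^{cN}$ is allowed.*

For fixed $\sigma>0$, the relative error in (5) is $O(N^{-1/2}+b^{-1/2})$, however the two parameters grow. Disorder of any strength enters the leading term only through $a_*$ and $q_*$. For $\sigma=0$, (5) proves the bound $\operatorname{Var}\hat x\le C/(b^2N)$ for the chaotic network itself. At tight balance, $b=N$, (4) bounds the total error by $C/N$.

## 4 The best balance for a single delayed synapse

We first apply Theorem 1 to the network of [4]. Let $\mu$ be a unit mass at $bd$, and suppose that $\kappa(t)=a_*(t)\,bd$ stays below some $\kappa_0<\pi/2$ on $[0,T]$. The filter is then stable, with constants depending on $\kappa_0$, and $V$ is the variance found in [14] (SM D). For fixed $\sigma>0$ we obtain

$$
\operatorname{Var}\hat x(t)=\Big(1+O(N^{-1/2}+b^{-1/2})\Big)\,\frac{\sigma^2q_*}{2Na_*b}\cdot\frac{1+\sin\kappa}{\cos\kappa}. \tag{6}
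$$

At $d=0$ and large $b$, the prediction of [4] has $a_*^2$ where (6) has $q_*$. By Cauchy–Schwarz, $q(h)\ge a(h)^2$, with equality only if all contributing neurons have the same slope. The difference arises because fluctuations orthogonal to $w$ also reach the readout through the nonlinearity, at the same order in $N$.

For $d>0$, the leading term of (6) is $\sigma^2q_*d/N$ times $(1+\sin\kappa)/(2\kappa\cos\kappa)$. The logarithmic derivative of this factor is $1/\cos\kappa-1/\kappa$. As in the linear problem [15], it is therefore minimized at $\kappa=\cos\kappa=0.7391\ldots$. With $b_c=\pi/(2a_*d)$,

$$
b_{\rm opt}=0.4705\ldots\times b_c,\qquad \operatorname{Var}\hat x\sim1.5319\ldots\times\frac{\sigma^2q_*d}{N}. \tag{7}
$$

These replace the values $b_c/2$ and $(4/\pi)\sigma^2a_*^2d/N$ predicted in [4].

## 5 The floor set by noise, and a feedback that approaches it

We now allow any feedback that respects the delay. Call an input *$d$-delayed* if its value at time $t$ is determined by the history of the whole network up to time $t-d$. It may be nonlinear, have memory, and depend on $A$. Write $s_d^2=\sigma^2(1-e^{-2d})/2$.

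**Theorem 2.** *Fix $\sigma>0$ and $t\in[1,T]$, and let $0<d\le1$.*

*(a) Every network $\mathrm dh=(-h+v(t))\,\mathrm dt+\sigma\,\mathrm dB$ with a $d$-delayed input $v$ satisfies*

$$
\operatorname{Var}\hat x(t)\ge\frac{s_d^2}{N}\Big(\mathbb E\,q(h(t))-s_d^2\|\phi''\|_\infty^2\Big). \tag{8}
$$

*In particular, consider (1) with any $d$-delayed current $U$. If $N\to\infty$, $d\to0$ and $\sup_{s\le T}\mathbb E|\varepsilon(s)|\to0$, then*

$$
\operatorname{Var}\hat x(t)\ge(1-o(1))\,\frac{\sigma^2q_*(t)\,d}{N}. \tag{9}
$$

*(b) Put $\alpha_0=a_*(t)$ and suppose $a_*(s)\le(2-\delta)\alpha_0$ for $0\le s\le t$. Fix $\lambda>0$. The $d$-delayed feedback*

$$
U(s)=-\frac{\lambda}{d}\Big[\frac{\varepsilon(s-d)}{\alpha_0}+\int_{s-d}^{s}U(r)\,\mathrm dr\Big],\qquad U(s)=0\ \text{ for } s\le0, \tag{10}
$$

*has vanishing mean error on $[0,t]$ as $N\to\infty$ and $d\to0$ with $d\ge e^{-cN}$. It achieves*

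$$
\operatorname{Var}\hat x(t)=\Big(1+\frac1{2\lambda}+o(1)\Big)\frac{\sigma^2q_*(t)\,d}{N}. \tag{11}
$$

Equation (10) is a Smith predictor [11, 12]. Its integral accounts for corrections that have already been applied but whose effect has not yet been reported. Each neuron can compute it from its own feedback current. The hypothesis in (b) holds whenever $a_*$ is constant.

Since $\lambda$ is arbitrary, the constant $1$ in (9) is optimal. Compared with the best network in (7), the predictor removes up to $34.7\%$ of the variance. The bound (9) also shows that accurate feedback can give an error of order $1/N$ only if $d=O(1/N)$.

## 6 Chaos sets no power-law floor

The noise floor exists because new randomness arrives during each delay. In a noiseless network none arrives, and the force $F$ in (3) is smooth in time. We exploit this with a chain of integrators. Write $\mathcal Sf(t)=\int_0^tf$ for $t\ge0$, and $\mathcal Sf(t)=0$ for $t<0$.

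**Theorem 3.** *Let $\sigma=0$ and $A=g\mathcal J$, with $\mathcal J$ independent of $Z$ and $0\le3g\le L$. Let $k\ge1$, and suppose $x$ is $C^k$ on $[0,T]$ with its first $k$ derivatives bounded by $L$. There are coefficients $c_0,\dots,c_{k-1}>0$, depending only on $k,\phi,L,\delta$, for which the feedback*

$$
U(t)=-\sum_{j=0}^{k-1}c_j\,d^{-j-1}\,(\mathcal S^j\varepsilon)(t-d) \tag{12}
$$

*has the following property. For $N\ge C$, $N^{-L}\le d\le c$ and $1\le t\le T$,*

$$
\|\varepsilon(t)\|_2\le(\log N)^C\,d^k,\qquad \sqrt{\operatorname{Var}\hat x(t)}\le(\log N)^C\,\frac{d^k}{\sqrt N}. \tag{13}
$$

*Here expectations are over both $Z$ and $\mathcal J$, and $C,c$ also depend on $k$.*

The variance in (13) also bounds the average over $\mathcal J$ of the variance at fixed connectivity. Since $L$ is arbitrary, every disorder strength $g$ is covered.

The case $k=1$ is the network of [4], and (13) then has their exponent. Each added integrator gains one more power of $d$, in both the fluctuations and the bias. If $d=N^{-\chi}$ with any $\chi>0$, a filter of fixed order brings the total error below any prescribed power of $1/N$. The filter uses no knowledge of $\mathcal J$.

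The main difficulty is that high derivatives of $F$ contain high powers of single-neuron derivatives, which the operator norm of $A$ does not control. We use Gaussian concentration and permutation symmetry to show that no neuron carries an unusually large derivative, even inside the high-gain loop.

## 7 Discussion

We have shown that: (1) at strong balance, the variance due to noise obeys the law (5) in the presence of disorder and delay; (2) its prefactor involves the mean squared gain; (3) a single delayed synapse works best at $0.47$ of the critical balance; (4) the leading-order optimum over all delayed feedback is $\sigma^2q_*d/N$, so the exponent $1/2$ for noise is fundamental; and (5) the exponent $1$ for chaos can be raised to any integer.

These results have limits. They concern large $b$ and a network that starts in balance. For strong disorder the horizon $T$ is arbitrary but fixed, so we make no claim about the stationary chaotic state. For $\sigma=0$ we prove upper bounds only. The filters (10) and (12) are noiseless, and it remains open how much of their advantage survives when they are built from noisy or spiking elements.

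# Supplementary material

## A Standard facts

**(F1) Gaussian concentration** [17]. Suppose a function $f$ of a standard Gaussian vector and a Brownian path changes by at most $\ell r$ under every shift of Cameron–Martin norm $r$. Then $\operatorname{Var}f\le\ell^2$ and $\mathbb P(|f-\mathbb Ef|>s)\le2e^{-s^2/2\ell^2}$.

Together with Doob's inequality and $\mathbb E\|\mathcal J\|\le2$ [18], this shows that each of the events $|Z|>2$, $\sup_{s\le\theta}|B(s)|>3\sqrt\theta$ and $\|\mathcal J\|>3$ has probability at most $2e^{-N/2}$.

**(F2) Martingales.** A continuous martingale that starts at zero and has total quadratic variation at most $\nu^2$ satisfies $\|\sup|M|\|_p\le C\nu\sqrt p$ for $p\ge2$. This follows from the exponential martingale inequality.

**(F3) Delay equations** [19]. If all characteristic roots of $\dot X=A_0X(t)+A_1X(t-r)$ have negative real part, its solution operator and fundamental solution decay exponentially. All zeros of $s+\kappa e^{-s}$ have negative real part when $0<\kappa<\pi/2$.

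The decay is uniform on compact sets of stable parameters $(A_0,A_1,r)$. Indeed, by the integral equation and Gronwall's lemma, the solution operator at a fixed time is norm-continuous in these parameters. A time at which its norm is below $1/2$ therefore serves for a whole neighborhood.

## B Networks with a prescribed readout

Whatever the current $U$, a solution of (1) splits as $h=z+uw$, where $\dot u=-u+U$ and

$$
\mathrm dz=[-z+A\phi(h(t-d))]\,\mathrm dt+\sigma\,\mathrm dB,\qquad z(t)=\sigma_0Z\ \text{ for } t\le0. \tag{S1}
$$

Let $\mathcal E$ be the event that $|Z|\le2$ and $|B(t)-B(j)|\le3$ for all integers $0\le j\le T$ and $t\in[j,j+1]$. Then $\mathbb P(\mathcal E^c)\le6Te^{-N/2}$.

Solve (S1) by variation of constants, and integrate the noise by parts on each unit interval. Since $\phi$ is bounded, there is $\rho=\rho(\phi,L)$ such that $|z|<\rho$ on $[0,T]$ on the event $\mathcal E$, for any process $h$. The same formula gives $\|z(t)-z(s)\|_p\le C_p|t-s|^{1/2}$.

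**Lemma 1.** *For $|z|\le\rho$ and $y\in[x_-+\delta,x_+-\delta]$, there is a unique point $H(z,y)=z+uw$ with readout $y$. The map $H$ is bounded and Lipschitz in $(z,y)$, and also in $w$ as $w$ ranges over its permutations. The gain $a(H)$ lies in a compact interval $I_0\subset(0,\infty)$. All these bounds depend only on $\phi,L,\delta$.*

*Proof.* The function $\Phi(z,u)=\langle w,\phi(z+uw)\rangle$ increases strictly in $u$, from $x_-$ to $x_+$. Its limits are approached uniformly in $N$, $w$ and $|z|\le\rho$. To see this, note that coordinates with $|w_i|<\theta$ or $|z_i|>1/\theta$ contribute at most $2\|\phi\|_\infty(\theta+L\rho^2\theta^2)$ to the gap, and all other coordinates saturate uniformly. Hence $|u|\le C$.

If $|h|\le\rho'$, at most a fraction $1/(4L^2)$ of the coordinates exceed $2L\rho'$ in absolute value. So $a(h)\ge\frac34\min_{|s|\le2L\rho'}\phi'(s)$. Thus $\partial_u\Phi=a(z+uw)\ge c$ for bounded $u$. On that range $\Phi$ is Lipschitz in $z$ and $w$, which gives the Lipschitz bound for $H$. ∎

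In particular $a_*\ge c$ and $q_*\ge a_*^2\ge c^2$ for large $N$.

Extend $H$ by first projecting $z$ onto the ball and $y$ onto the interval. It is then bounded and globally Lipschitz, with a constant $\Lambda$. For a continuous path $y$ that vanishes for $t\le0$, define the *clamped network*

$$
h^y(t)=H(z^y(t),x(t)+y(t)),
$$

where $z^y$ solves (S1) with $h=h^y$. On $\mathcal E$, the choice $y=0$ gives $h^0=h^*$.

**Lemma 2.** *(a) For paths $y,y'$, possibly random, $\sup_t|h^y-h^{y'}|\le C\sup_t|y-y'|$. The same holds with $\|\cdot\|_p$ in place of $|\cdot|$.*

*(b) If $y$ is deterministic and $f$ is a $1$-Lipschitz function of $(h^y(t),h^y(t-d))$, then $\mathbb P(|f-\mathbb Ef|>s)\le2e^{-cNs^2}$.*

*The constants do not depend on $T$ if $\|A\|\le L_0:=(2\Lambda\|\phi'\|_\infty)^{-1}$.*

*Proof.* The distance $\Delta=|z^y-z^{y'}|$ satisfies

$$
\Delta(t)\le\Lambda\|A\|\|\phi'\|_\infty\int_0^te^{-(t-s)}\big(\Delta+|y-y'|\big)(s-d)\,\mathrm ds .
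$$

By Minkowski's inequality, so do the $L^p$ norms. Gronwall's lemma proves (a). If $\|A\|\le L_0$, take suprema and absorb the term in $\Delta$ instead.

For (b), a shift of $(Z,B)$ of Cameron–Martin norm $r$ gives the same inequality with $y=y'$ and an added term $2Lr/\sqrt N$. So $f$ changes by at most $Cr/\sqrt N$, and (F1) applies. ∎

The functions $a$ and $q$ are bounded and Lipschitz. Lemma 2 and the time regularity of $z$ therefore give

$$
\|a(h^y(s))-a_*(t)\|_p+\|q(h^y(s))-q_*(t)\|_p\le C_p\Big(\sup_r\|y(r)\|_p+N^{-1/2}+|t-s|^{1/2}\Big). \tag{S2}
$$

In particular $|a_*(s)-a_*(t)|\le C(N^{-1/2}+|t-s|^{1/2})$. Also, $F$ is a bounded Lipschitz function of $(h(t),h(t-d))$ on bounded sets, because $|\langle wv,v'\rangle|\le L|v||v'|$.

## C Proof of Theorem 1

### C.1 A truncated system

Put $\eta=\gamma/(4K)$. Consider (3) with $h=h^\varepsilon$, and with $a(h)$ replaced by the nearest point $\tilde a$ of the interval $[a_*-\eta,a_*+\eta]$:

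$$
\mathrm d\varepsilon=(F+\tilde aU)\,\mathrm dt+\mathrm dM. \tag{S3}
$$

This system for $(z,\varepsilon)$ has locally Lipschitz coefficients of linear growth. It thus has a unique solution, with finite moments of every order. By pathwise uniqueness, it agrees with the true network until one of the conditions

$$
|z|<\rho,\qquad|\varepsilon|<\delta,\qquad|a(h)-a_*|<\eta \tag{S4}
$$

fails. We analyze (S3) first and remove the truncation in C.3. The basic estimate uses the classical device of freezing a slowly varying coefficient [20].

**Lemma 3.** *Let $f$ vanish for $t\le0$, with $\sup_t\|f\|_p<\infty$. Put $W(t)=-b\int f(t-s/b)\,\mu(\mathrm ds)$. Suppose $\mathrm df=(G+\tilde aW)\,\mathrm dt+\mathrm d\tilde M$, where $\tilde M$ is a continuous martingale with $\mathrm d[\tilde M]\le\nu^2\mathrm dt$. Then for $b,N\ge C$ and every $p\ge2$,*

$$
b\sup_t\|f\|_p+\sup_t\|W\|_p\le C\big(\sup_t\|G\|_p+\nu\sqrt{pb}\big),
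$$

*with $C$ independent of $p$.*

*Proof.* Fix $t$ and take the deterministic number $\alpha=a_*(t)$. Set $\mathrm dX=[G+(\tilde a-\alpha)W]\,\mathrm ds+\mathrm d\tilde M$. Variation of constants gives

$$
f(t)=\int_0^tR_\alpha(b(t-s))\,\mathrm dX_s,\qquad W(t)=-b\int_0^tQ_\alpha(b(t-s))\,\mathrm dX_s. \tag{S5}
$$

We have $|\tilde a(s)-\alpha|\le\eta+C(N^{-1/2}+\sqrt{t-s})$. Therefore, by (F2),

$$
\|W(t)\|_p\le C\big(\sup\|G\|_p+\nu\sqrt{pb}\big)+\Big(\frac14+\frac C{\sqrt N}+\frac C{\sqrt b}\Big)\sup\|W\|_p .
$$

Take the supremum over $t$ and absorb the last term. The first identity in (S5) then bounds $b\|f\|_p$ in the same way. ∎

Applying Lemma 3 to (S3), with $\nu=C\sigma/\sqrt N$, gives

$$
b\|\varepsilon(t)\|_p+\|U(t)\|_p\le C\big(1+\sigma\sqrt{pb/N}\big)\qquad\text{for all }p\ge2. \tag{S6}
$$

This proves (4) for the truncated system. Together with (S2), it gives

$$
\|\tilde a(s)-a_*(t)\|_8+\|q(h(s))-q_*(t)\|_8\le C\big(b^{-1}+N^{-1/2}+|t-s|^{1/2}\big). \tag{S7}
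$$

### C.2 The variance

Take an independent copy of the system with the same $A$, marked by primes. Put $f=\varepsilon-\varepsilon'$ and $W=U-U'$, so that $\|f\|_2^2=2\operatorname{Var}\varepsilon$. These satisfy the equation of Lemma 3 with

$$
\tilde M=M-M',\qquad G=F-F'+(\tilde a-\tilde a')U' .
$$

Let $S=\sup_t\|f\|_4$. By Jensen's inequality, $\|\varepsilon-\mathbb E\varepsilon\|_4\le S$. Compare each copy with its clamped network for the deterministic path $y=\mathbb E\varepsilon$. The two parts of Lemma 2 give

$$
\|F-F'\|_4+\|\tilde a-\tilde a'\|_4\le C(S+N^{-1/2}).
$$

By (S6) and Markov's inequality, $\mathbb P\big(|U'|>C(1+\sigma\sqrt{pb/N})\big)\le e^{-p}$ for all $p\ge2$. Hence $|U'|\le C+U''$, with $\|U''\|_8\le C\sigma\sqrt{b/N}$. Using (S7) on the term that contains $U''$, we find

$$
\|G\|_4\le C\big(S+N^{-1/2}+\sigma\sqrt b/N\big).
$$

Now apply Lemma 3 with $p=4$. Since $b\ge C$, the term $CS$ can be absorbed into $bS$, and

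$$
bS+\sup_t\|W\|_4\le C\big(N^{-1/2}+\sigma\sqrt{b/N}\big).
$$

In particular $S\le CN^{-1/2}$, and so $\|G\|_4\le C(N^{-1/2}+\sigma\sqrt b/N)$.

Return to the first identity in (S5). By (S7) and Hölder's inequality, its drift part has $L^2$ norm at most

$$
\frac Cb\Big[\frac1{\sqrt N}+\frac{\sigma\sqrt b}N+\Big(\frac1{\sqrt N}+\frac1{\sqrt b}\Big)\Big(\frac1{\sqrt N}+\sigma\sqrt{\frac bN}\Big)\Big]\le C\Big(\frac1{b\sqrt N}+\frac{\sigma}{N\sqrt b}\Big).
$$

For $t\ge1$, Itô's isometry and (S7) show that its martingale part has second moment

$$
\frac{2\sigma^2}N\int_0^tR_\alpha(b(t-s))^2\,\mathbb Eq(h(s))\,\mathrm ds=\frac{2\sigma^2}{Nb}\Big[q_*(t)V(\alpha)+O(N^{-1/2}+b^{-1/2})\Big].
$$

We have $V(\alpha)\ge c$, because $R_\alpha(0)=1$ and $|R_\alpha'|\le C$. Taking square roots and using the triangle inequality proves (5) for the truncated system.

### C.3 Removing the truncation

With $p=N$, (S6) gives $\|\varepsilon\|_N\le C/\sqrt b$ and $\|U\|_N\le C\sqrt b$. By (S3) and (F2), the supremum of $|\varepsilon|$ over an interval of length $1/b$ also has $L^N$ norm at most $C/\sqrt b$.

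Markov's inequality and a union bound then give $\sup_{[0,T]}|\varepsilon|\le C/\sqrt b$, except with probability $(bT+1)e^{-N}$. In that case $\sup|h-h^0|\le C/\sqrt b$, by Lemma 2(a).

Next take a time grid with a small fixed mesh $\theta$. Except with probability $CTe^{-cN}$, the following three statements hold:

- the event $\mathcal E$ occurs;
- $|a(h^0)-a_*|\le\eta/4$ at all grid points, by Lemma 2(b);
- $h^0$ moves by at most $C\sqrt\theta$ within each cell, by (F1) and (S1).

For small $\theta$ and large $N$, these imply $\sup|a(h^0)-a_*|\le\eta/2$.

Thus (S4) holds throughout $[0,T]$, except with probability $CbTe^{-c_1N}$ for some $c_1>0$. The true and truncated errors both have bounded fourth moments, so their $L^2$ distance is at most $C(bTe^{-c_1N})^{1/4}$. This is below $1/(b\sqrt N)$ when $b,T\le e^{cN}$ and $c$ is small.

The horizon entered only through Lemma 2 and these probabilities, which proves the last assertion of the theorem. ∎

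## D The single synapse and the predictor

### D.1 Derivation of (6)

Let $\mu$ be a unit mass at $r=bd$, and put $\kappa=\alpha r$. Then $R_\alpha(s)=\tilde R(\alpha s)$, where $\tilde R'(s)=-\tilde R(s-\kappa)$. By (F3), $\tilde R$ decays exponentially, uniformly for $\kappa\in[0,\kappa_0]$. So Theorem 1 applies with $I=[c,\sup_t a_*]$.

We recall the computation of $V$ from [14]. Put $\Psi(s)=\int R_\alpha(u)R_\alpha(u+s)\,\mathrm du$. Integrating $(R_\alpha^2)'$ gives $\Psi(r)=1/(2\alpha)$. For $0<s<r$ we have $\Psi'(s)=-\alpha\Psi(r-s)$. Hence $\Psi''=-\alpha^2\Psi$ and $\Psi'(0+)=-1/2$, so

$$
\Psi(s)=V\cos\alpha s-\frac{\sin\alpha s}{2\alpha}.
$$

Setting $s=r$ gives $V(\alpha)=(1+\sin\kappa)/(2\alpha\cos\kappa)$, and (6) follows.

### D.2 Proof of Theorem 2(a)

Given the history up to $t-d$, we have $h(t)=m+s_dZ'$, where $m$ is known and $Z'$ is an independent standard Gaussian vector. For each coordinate, with expectations over $Z'$,

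$$
\operatorname{Var}\phi(m_i+s_dZ_i')\ge s_d^2(\mathbb E\phi')^2\ge s_d^2\big(\mathbb E\phi'^2-s_d^2\|\phi''\|_\infty^2\big).
$$

The first inequality is Gaussian integration by parts followed by Cauchy–Schwarz [21]. The second is (F1). Sum over the conditionally independent coordinates with weights $w_i^2/N^2$, and use the law of total variance. This proves (8).

For (9), split $h$ as in (S1). On $\mathcal E$,

$$
|\phi(h)-\phi(h^*)|+|q(h)-q(h^*)|\le C(|z-z^*|+|\varepsilon|).
$$

This follows from Lemma 1 when $|\varepsilon|\le\delta$, and from boundedness otherwise. Gronwall's lemma applied to $\mathbb E[\mathbf 1_{\mathcal E}|z-z^*|]$ then gives

$$
|\mathbb Eq(h(t))-q_*(t)|\le C\big(\sup_s\mathbb E|\varepsilon(s)|+e^{-N/2}\big).
$$

Since $q_*\ge c$ and $s_d^2\sim\sigma^2d$, (9) follows from (8). ∎

### D.3 Proof of Theorem 2(b)

Take $b=1/d$. Solving (10) for $U$ gives (2) with

$$
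\mu=\frac{\lambda}{\alpha_0}\sum_{n\ge0}(\text{unit mass at }1)*(-\lambda\mathbf 1_{[0,1]})^{*n}.
$$

This measure is locally finite and supported on $[1,\infty)$, so the feedback is $d$-delayed.

Let $\beta(s)=\lambda e^{-\lambda(s-1)}\mathbf 1_{s\ge1}$, a probability density, and put $r=1-\alpha/\alpha_0$. Denoting Laplace transforms by hats, we have

$$
\hat\mu=\frac{s\hat\beta}{\alpha_0(1-\hat\beta)},\qquad
\hat R_\alpha=\frac1{s+\alpha\hat\mu}=\frac{1-\hat\beta}{s}\cdot\frac1{1-r\hat\beta},\qquad
\hat Q_\alpha=\frac{\hat\beta}{\alpha_0}\cdot\frac1{1-r\hat\beta}.
$$

At $\alpha=\alpha_0$, this gives $R_{\alpha_0}(s)=\min(1,e^{-\lambda(s-1)})$. Therefore $V(\alpha_0)=1+1/(2\lambda)$.

On $I=[c,(2-\delta)\alpha_0]$ we have $|r|\le r_0<1$. Choose $0<\gamma<\lambda$ with $r_0\int e^{\gamma s}\beta(s)\,\mathrm ds<1$. The measure $\sum_n r^n\beta^{*n}$ then has uniformly bounded total variation with weight $e^{\gamma s}$. The functions $R_\alpha$ and $Q_\alpha$ are its convolutions with $R_{\alpha_0}$ and $\beta/\alpha_0$. So $\mu$ is stable on $I$, and Theorem 1 with horizon $t$ gives (11). The proof of (4) is valid at all times in $[0,t]$, so the mean error vanishes there. ∎

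## E Proof of Theorem 3

### E.1 The filter

We construct $P_k(s)=c_0s^{k-1}+\dots+c_{k-1}$ such that

$$
\chi_k(s)=s^k+\alpha P_k(s)e^{-s}
$$

has no zero with $\operatorname{Re}s\ge0$, for any $\alpha$ in the interval $I_0$ of Lemma 1. By (F3), $P_1=1/\max I_0$ works.

Suppose $P_k$ works. On the closed right half-plane, $\chi_k$ has no zeros and $\chi_k/s^k\to1$ at infinity. Hence $|\chi_k|\ge\theta|s|^{k-1}$ there, for some $\theta>0$ and all $\alpha\in I_0$. Put $P_{k+1}=(s+\theta)P_k$. Then

$$
\chi_{k+1}=(s+\theta)\chi_k-\theta s^k .
$$

This has no zeros in the half-plane, since $|s+\theta|>|s|$ and $\chi_k(0)\ne0$.

Now write $P=P_k$, $b=1/d$, $D=\mathrm d/\mathrm dt$, $\partial=D/b$ and $Y=b^k\mathcal S^{k-1}\varepsilon$. With $a(t)=a(h(t))$, equations (3) and (12) become

$$
\varepsilon=b^{-1}\partial^{k-1}Y,\qquad U=-P(\partial)Y(t-d),\qquad \mathcal LY:=\partial^kY+a(t)P(\partial)Y(t-d)=F. \tag{S8}
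$$

### E.2 A linear estimate and its first consequences

Suppose $a(t)\in I_0$ and $|\dot a|\le C_1$. Let $f\in C^{k-1}$ vanish for $t\le0$ and be $C^k$ on $[0,T]$. If $b$ is large in terms of $C_1$, then

$$
\max_{j\le k}\sup_t|\partial^jf|\le C\sup_t|\mathcal Lf|, \tag{S9}
$$

with $C$ independent of $C_1$.

To prove this, let $\Gamma_\alpha$ be the inverse Laplace transform of $1/\chi_k$. By (F3), it and its first $k-1$ derivatives decay exponentially, uniformly on $I_0$. For $j<k$ and $\alpha=a(t)$,

$$
\partial^jf(t)=\int_0^tb\,\Gamma_\alpha^{(j)}(b(t-s))\big[\mathcal Lf(s)+(\alpha-a(s))P(\partial)f(s-d)\big]\mathrm ds .
$$

The second term is at most $(CC_1/b)\max_{i<k}\sup|\partial^if|$ and can be absorbed. The definition of $\mathcal L$ then handles $j=k$.

We regard the solution as a function of $\omega=(\sqrt N\mathcal J,Z,w)$, where $w$ ranges over the permutations of the given readout vector. Let $\Omega_0=\{\|\mathcal J\|\le3,\ |Z|\le2\}$. On this set $|z|<\rho$.

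As long as $|\varepsilon|\le\delta$, Lemma 1 gives $|h|+|F|\le C$ and $a\in I_0$. It follows that $|\dot h|+|\dot a|\le C(1+|U|)$. Let $C_2$ be the bound on $|U|+b|\varepsilon|$ that (S8) and (S9) give when $|F|\le C$. For large $b$, the hypotheses of (S9) hold as long as $|U|+b|\varepsilon|\le2C_2$, and they then improve this bound to $C_2$. By continuity, on $\Omega_0\times[0,T]$,

$$
|U|+b|\varepsilon|+|h|+|\dot h|\le C. \tag{S10}
$$

For $\omega,\omega'\in\Omega_0$, let $r$ be their Euclidean distance divided by $\sqrt N$, and let $\Delta$ denote the difference between values at $\omega$ and $\omega'$. Then $\|\Delta A\|+|\Delta Z|+|\Delta w|\le Cr$. Lemma 1 and Gronwall's lemma give

$$
\sup|\Delta h|\le C(r+\sup|\Delta\varepsilon|).
$$

For any family of functions $f_\omega$,

$$
\mathcal L_\omega\Delta f=\Delta(\mathcal Lf)-\Delta a\,P(\partial)f_{\omega'}(t-d). \tag{S11}
$$

Taking $f=Y$ and using (S9) and (S10), we get $b\sup|\Delta\varepsilon|\le C(r+\sup|\Delta h|)$. For large $b$, the two estimates combine to give

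$$
\sup|\Delta h|\le Cr. \tag{S12}
$$

### E.3 No single neuron is exceptional

Let $\ell$ denote a bound of the form $(\log N)^C$, where $C$ may change from line to line. A permutation $\pi$ acts on $\omega$ by relabeling neurons. Call $\Omega\subset\Omega_0$ *typical* if it is invariant under permutations and its complement has probability at most $Ce^{-(\log N)^2}$. Probabilities are Gaussian at fixed $w$, and for invariant sets they do not depend on $w$.

All families $v(t,\omega)\in\mathbb R^N$ below are equivariant, meaning $v(t,\pi\omega)=\pi v(t,\omega)$. Scalars are identified with constant vectors. Call $v$ *tame* on a time interval if, on some typical set and at all times in that interval,

$$
\|v\|_\infty\le\ell,\qquad|\Delta v|\le\ell r .
$$

The vector $w$ is tame. If $v$ and $v'$ are tame, so are $v+v'$, $vv'$, $\phi^{(j)}(v)$, $\langle v,v'\rangle$ and $\langle v,Av'\rangle$.

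**Lemma 4.** *If $|v|+|Dv|\le\ell$ and $|\Delta v|\le\ell r$ on a typical set $\Omega$, then $v$ is tame.*

*Proof.* Fix a time. Each coordinate $v_i$ is $\ell$-Lipschitz on $\Omega$ for the Euclidean distance. Extend it by

$$
f_i(\omega)=\inf_{\omega'\in\Omega}\big[v_i(\omega')+\ell\operatorname{dist}(\omega,\omega')\big].
$$

The extension is $\ell$-Lipschitz and equivariant. Let $m_i(w)$ be its Gaussian mean. If $\pi$ exchanges $i$ and $j$, then $m_j(w)=m_i(\pi w)$ and $\operatorname{dist}(w,\pi w)\le3L$. Hence $|m_i(w)-m_j(w)|\le3L\ell$.

By (F1), $|f_i-m_i|\le2\ell\log N$ except with probability $2e^{-2(\log N)^2}$. Impose this bound for every $i$ and every point of a time grid of mesh $1/N$. The resulting subset of $\Omega$ is typical.

On this subset, at grid times, any two coordinates of $v$ differ by at most $(3L+4\log N)\ell$. At least one coordinate has absolute value at most $|v|\le\ell$, so all are bounded by a power of $\log N$. Between grid points, use $\|Dv\|_\infty\le\sqrt N\ell$. ∎

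By (S10), (S12) and Lemma 4, $h$ is tame on $[0,T]$, and hence so are $a$ and $F$. Applying (S9) first to $f$, and then to $\Delta f$ through (S11), gives the following rule:

> (R) If $f$ is as in (S9) and $\mathcal Lf$ is tame on $[0,T]$, then so is $\partial^jf$ for every $j\le k$.

### E.4 Induction on the number of derivatives

We claim that for $m=0,\dots,k-1$, the families $D^ih$ and $\partial^jD^iY$, with $i\le m$ and $j\le k$, are tame on $[m/k,T]$. The derivatives used below exist, because the input to $h$ depends only on its past before $t-d$. Thus $h$ is $C^{n+1}$ for $t>nd$, for each $n\le k$.

The case $m=0$ follows from (R) with $f=Y$. Assume the claim for some $m<k-1$, and put $t_m=m/k$ and $v=D^m\phi(h)$. Then $v$ is tame on $[t_m,T]$. By (S8), $D^iU$ is tame on $[t_m+d,T]$ for $i\le m$. Differentiating (1) gives

$$
D^{m+1}h=-D^mh+Av(t-d)+wD^mU. \tag{S13}
$$

On $[t_m+d,T]$, this shows $|D^{m+1}h|\le\ell$, and the chain rule then gives $|Dv|\le\ell$. So $Av$ satisfies the hypotheses of Lemma 4 and is tame on that interval. By (S13), $D^{m+1}h$ is tame on $[t_m+2d,T]$. Consequently $D^ia$ and $D^iF$ are tame on $[t_m+3d,T]$ for $i\le m+1$.

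Set $f=D^{m+1}Y$. Differentiating (S8) gives

$$
\mathcal Lf=D^{m+1}F+\sum_{i=1}^{m+1}\binom{m+1}{i}D^ia\,D^{m+1-i}U,
$$

which is tame on $[t_m+3d,T]$.

Take $d<1/(6k)$. Let $\psi$ be a fixed smooth cutoff, equal to $0$ before $t_m+1/(2k)$ and to $1$ after $t_{m+1}$. The difference $\mathcal L(\psi f)-\psi\mathcal Lf$ is a linear combination of $\partial^jf(t)$ and $a(t)\,\partial^jf(t-d)$, with $j\le k-1$. Each coefficient contains either $\partial^i\psi$ with $i\ge1$, or $\psi(t-d)-\psi(t)$. The coefficients are therefore deterministic and $O(1/b)$, and they vanish before $t_m+1/(2k)$.

Now $b^{-1}\partial^jf=\partial^{j+1}D^mY$, which is tame by the induction hypothesis. So $\mathcal L(\psi f)$ is tame on $[0,T]$. By (R), $\partial^jf$ is tame on $[t_{m+1},T]$ for $j\le k$. This completes the induction.

### E.5 Conclusion

The case $m=k-1$ shows that $b^k\varepsilon=D^{k-1}Y$ is tame on $[1,T]$. Thus, on a typical set, $\varepsilon(t)$ is bounded by $\ell d^k$ and is $(\ell d^k/\sqrt N)$-Lipschitz in the Gaussian variables $(\sqrt N\mathcal J,Z)$.

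Extend it to the whole Gaussian space with the same two bounds. By (F1), the extension has standard deviation at most $\ell d^k/\sqrt N$. Since $|\varepsilon|\le2\|\phi\|_\infty$ everywhere, the extension differs from $\varepsilon(t)$ in $L^2$ by at most $C\ell e^{-(\log N)^2/2}$. This is below $d^k/\sqrt N$ for large $N$, because $d\ge N^{-L}$. Both bounds in (13) follow. ∎
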